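\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OC}{\mathcal{O}}
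\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Controllability of LCSs on high-dimensional groups of proper motions is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every sufficiently large fixed $n$, no algorithm decides whether a linear control system on $SE(n)$ satisfying the rank condition is controllable, or whether it has a control set with nonempty interior. This holds for one unrestricted input, and also for a fixed large number of commuting inputs with any prescribed control range. Moreover, neither property is a semialgebraic condition on the vector fields.
\end{abstract}

\section{Introduction}

A linear control system (LCS) on a Lie group has a drift whose flow consists of automorphisms, and invariant control vector fields. On $\R^n$, controllability of such a system is read from a rank and a spectrum. Much of the theory is a search for criteria of this kind on other groups.

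The groups $SE(n)$ of proper motions are natural candidates. Bonnard, Jurdjevic, Kupka and Sallet \cite{BJKS} proved that an \emph{invariant} system on $SE(n)$ is controllable as soon as it satisfies the Lie algebra rank condition (LARC). For one-input LCSs on $SE(2)$ under the LARC, Ayala, Da Silva and Otero Robles \cite{ADO} showed that controllability is decided by the trace and the determinant of a matrix $A$ attached to the drift. When $\det A=0$ they found a monotone function, which leaves infinitely many control sets, all with empty interior. Da Silva and Duman \cite{DD} recently analyzed the drifts with semisimple derivation on $SE(3)$. On general groups, the structure theorems of \cite{DS} assume that some positive orbit is open, and one would like to test this hypothesis on the vector fields.

This article shows that the classification in \cite{ADO} has no effective counterpart in high dimension. Given a recursively enumerable set $\RC$ of positive integers and a sufficiently large $n$, we construct a polynomial curve of LCSs on $SE(n)$. At the parameter $1/N$ the system satisfies the LARC. It is controllable if $N\in\RC$. Otherwise it behaves as in the case $\det A=0$, and none of its positive orbits is open. This is done in three settings (Theorem \ref{main}):
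\begin{itemize}
\item with a fixed number of commuting rotations as control vector fields, and then the answer is the same for all control ranges;
\item with one fixed rotation as control vector field and unrestricted control;
\item with a fixed drift $\XC(R,v)=(0,(R-I)p_0)$, the direct analogue of the case $\det A=0$, several inputs, and a suitable fixed box as control range.
\end{itemize}
Hence controllability is undecidable in these settings, and it cannot be expressed by finitely many conditions on ranks, spectra or signs of polynomials (Corollary \ref{cor}).

Controllability of bilinear systems has long been known to be NP-hard \cite{Son}. Undecidability was recently proved for stability of polynomial vector fields \cite{Kor,SLL1} and for uniform stability of switched linear systems \cite{SLL2}. We do not use these results. The difficulty here is the rigidity of the class: all the dynamics has to be produced by rigid motions, and the LARC forbids any invariant submanifold on which a computation could be confined.

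The proof has three steps. In Section 2 we show that, under the LARC, an LCS whose drift comes from a screw motion is controllable if the associated rigid body can outrun that screw motion. In Section 3 we turn a Diophantine equation into a polynomial vector field which has either certain small periodic orbits or a Lipschitz Lyapunov function. Section 4 is the main step. There we build a rigid body that must follow this vector field in order to keep up with the screw motion, and that gains speed along those periodic orbits.

Several ideas are borrowed. Passing from an LCS with inner drift to an invariant system is standard \cite{Jou}. Detecting integers with the sine function goes back to Richardson \cite{Ric}. Realizing a given flow by the minimizers of a variational problem is due to Ma\~n\'e \cite{Man}. Writing a flow on a torus as a quadratic equation for its Fourier modes comes from Torres de Lizaur \cite{TdL}, who builds on Tao \cite{Tao}. The cross term in Proposition \ref{dissipation} is the usual device of hypocoercivity \cite{Vil}.

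\section{Preliminaries}

\subsection{Controllability and control sets}

We consider control-affine systems with piecewise constant controls taking values in a \emph{control range} $\Omega\subset\R^m$, that is, a convex neighborhood of the origin. It may be compact or unbounded. The positive orbit $\OC^+(g)$ is the set of points reachable from $g$ in nonnegative time. The system is \emph{controllable} if every positive orbit is the whole state space. It satisfies the LARC if the Lie algebra generated by its vector fields spans every tangent space.

\begin{definition}
A control set is a nonempty set $D$, maximal with the following two properties: from each $g\in D$ starts a solution that remains in $D$, and $D\subset\overline{\OC^+(g)}$ for each $g\in D$.
\end{definition}

Every equilibrium lies in a control set; see \cite{CK} for the general theory.

\subsection{Linear control systems on $SE(n)$}

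Let $n\geq3$. The product of $SE(n)=SO(n)\ltimes\R^n$ is $(R,v)(R',v')=(RR',v+Rv')$. We write an element of $\se(n)$ as $X=(-K,\eta)$, with $K\in\so(n)$ and $\eta\in\R^n$. Its \emph{axial velocity} is the orthogonal projection $p_0$ of $\eta$ onto $\ker K$, and we put $\rho=|p_0|$. The translation part of $\rme^{tX}$ is $tp_0+O(1)$.

The automorphisms $g\mapsto\rme^{-tX}g\,\rme^{tX}$ are the flow of the linear vector field
$$\XC(R,v)=\bigl(KR-RK,\;Kv+(R-I)\eta\bigr).$$
For $Y_1,\ldots,Y_m\in\se(n)$, we denote by $\Sigma(X;Y_1,\ldots,Y_m;\Omega)$ the LCS
$$\dot g=\XC(g)+\sum_{j=1}^mu_j\,gY_j,\qquad u\in\Omega.$$
Its solution from $g$ is $\rme^{-tX}g\,s(t)$, where
\begin{equation}\label{invariant}
\dot s=s\Bigl(X+\sum_ju_jY_j\Bigr),\qquad s(0)=(I,0).
\end{equation}
Let $\AC_t$ be the set of all values $s(t)$. Then $\AC_t\AC_{t'}=\AC_{t+t'}$.

\begin{proposition}\label{speed}
Assume that $X,Y_1,\ldots,Y_m$ generate $\se(n)$. Then the LCS satisfies the LARC, and $SO(n)\times\{0\}\subset\AC_T$ for some $T>0$. For any such $T$, the LCS is controllable provided that some $\AC_t$ contains a point $(R,v)$ with $|v|>\rho(t+2T)$.
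\end{proposition}

\begin{proof}
The elements $\operatorname{ad}(X)^iY_j$, $i\geq0$, generate a subalgebra which is an ideal of codimension at most one. Since $\se(n)$ is perfect, this ideal is $\se(n)$. This gives the LARC. It also gives strong accessibility of (\ref{invariant}), so $\AC_1$ has an interior point $s$ by \cite{SJ}.

By \cite{BJKS}, if a compact connected Lie group acts linearly on a vector space without nonzero fixed vectors, then any family of invariant vector fields generating the Lie algebra of the semi-direct product is controllable. Thus $s^{-1}\in\AC_{t'}$ for some $t'$, and $\AC_{1+t'}$ is a neighborhood of the identity. Some power of it contains the compact set $SO(n)\times\{0\}$, which provides $T$.

Put $t_1=t+2T$. Multiplying $(R,v)$ by rotations on both sides, we see that $\AC_{t_1}$ contains all $(R',v')$ with $|v'|=|v|$. Hence, for $j\geq2$, the set $\AC_{jt_1}$ contains all $(R',v')$ with $|v'|\leq j|v|$. Given $g,g'$, the translation part of $g^{-1}\rme^{jt_1X}g'$ has norm $j\rho t_1+O(1)$. For large $j$ this element lies in $\AC_{jt_1}$, so $g'\in\OC^+(g)$.
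\end{proof}

The opposite behavior is obtained as in \cite[Section 4.1]{ADO}.

\begin{lemma}\label{monotone}
Assume that $p_0\neq0$ and that, for a continuous function $\Theta$ on the sphere of radius $\rho$,
$$H(R,v)=\langle v,p_0\rangle+\Theta(R^Tp_0)$$
is nonincreasing along all solutions of the LCS. Then no positive orbit is open, and there are infinitely many control sets, all with empty interior.
\end{lemma}

\begin{proof}
We have $H(R,v+tp_0)=H(R,v)+t\rho^2$. Since $H\leq H(g)$ on $\overline{\OC^+(g)}$, the point $g$ is not interior to $\OC^+(g)$. Also, each control set lies in a level set of $H$, which has empty interior. Finally, the equilibria $(I,tp_0)$, $t\in\R$, lie in distinct level sets.
\end{proof}

\section{A particular class of polynomial vector fields}

From now on $\RC$ is a recursively enumerable set of positive integers. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Dav}, there is an integer polynomial $P$ in $d$ variables such that $N\in\RC$ if and only if $P(\nu)=0$ for some $\nu\in\Z_{\geq0}^d$ with $\nu_1=N$.

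Fix an integer $D\geq\max(3,\deg P)$ and a small rational $\varepsilon_0>0$. On $\R^k$, $k=4d+4$, take real coordinates $\alpha_0,\ldots,\alpha_d,\beta,s_1,\ldots,s_d$ and complex coordinates $z_0,\ldots,z_d$. For $\sigma\in[0,1]$ and $1\leq j\leq d$, consider the polynomials
$$\varepsilon=\varepsilon_0\alpha_0^2,\qquad a_j=\alpha_j^2,\qquad\lambda=\varepsilon^{2D+1},\qquad h=\varepsilon^2\lambda\beta^2,$$
$$\Delta=\bigl(\varepsilon^DP(a/\varepsilon)\bigr)^2+(\sigma a_1-\varepsilon)^2.$$
Let $E_\sigma$ be the polynomial vector field
$$\dot\alpha=0,\quad\dot\beta=0,\quad\dot z_0=i\varepsilon z_0,\quad\dot z_j=i(a_j+\varepsilon\re z_0)z_j,\quad\dot s_j=\lambda\re z_j+\beta^2+\Delta.$$

\begin{proposition}\label{diophantine}
If $\varepsilon_0$ is small enough, there is $\Lambda\geq1$ such that the following holds for all $N\geq1$ and $\sigma=1/N$.
\begin{enumerate}
\item If $N\in\RC$, every neighborhood of the origin contains a nonconstant periodic orbit of $E_\sigma$ on which $h>0$.
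\item If $N\notin\RC$, there is a $\Lambda$-Lipschitz function $U$ on $(-1,1)^k$, with $U(0)=0$, whose derivative along the flow of $E_\sigma$ exists everywhere and is at least $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $P(\nu)=0$ with $\nu_1=N$. Take small $\varepsilon,\varrho>0$ and $a=\varepsilon\nu$, so that $\Delta=0$. Then
$$z_0(t)=\varrho\,\rme^{i\varepsilon t},\qquad z_j(t)=z_j(0)\,\rme^{i(\nu_j\varepsilon t+\varrho\sin\varepsilon t)}$$
have period $2\pi/\varepsilon$. The mean of $z_j$ is $(-1)^{\nu_j}J_{\nu_j}(\varrho)z_j(0)$. The Bessel function $J_{\nu_j}$ is positive on $(0,1)$, by its alternating series. So we can choose $z_j(0)=O(\beta^2)$ to make this mean equal to $-\beta^2/\lambda$. With $s_j(0)=0$, the functions $s_j$ are then periodic and $O(\beta^2)$. It remains to take $\beta\neq0$ small.

2. Suppose first that $\varepsilon>0$. Put $r_j=a_j/\varepsilon$ and
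$$w_0=\max(\Delta-\lambda,0),\qquad w_j=\max(|\sin\pi r_j|-\varepsilon^D,0).$$
We claim that
\begin{equation}\label{weights}
w_0+w_1+\cdots+w_d\geq\lambda.
\end{equation}
This is clear if $|\sin\pi r_j|\geq2\varepsilon^D$ for some $j$. Otherwise there is $\nu\in\Z_{\geq0}^d$ with $|a_j-\varepsilon\nu_j|\leq\varepsilon^{D+1}$ for all $j$. If $P(\nu)\neq0$, then
$$|\varepsilon^DP(a/\varepsilon)|\geq\varepsilon^D-C\varepsilon^{D+1},$$
where $C$ depends only on $P$ and $D$. If $P(\nu)=0$, then $\nu_1\neq N$. Hence $|\nu_1/N-1|\geq1/(\nu_1+1)\geq\varepsilon/2$, and
$$|\sigma a_1-\varepsilon|\geq\varepsilon^2/2-\varepsilon^{D+1}.$$
For $\varepsilon_0$ small, independently of $N$, both cases give $\Delta\geq\varepsilon^{2D}/4\geq2\lambda$. This proves (\ref{weights}).

For $r_j\notin\Z$ define
$$\chi_j=\varepsilon^{2D}\re\left(\frac{z_j}{\rme^{2\pi ir_j}-1}\int_0^{2\pi}\rme^{i\left(r_jt+\im(z_0\rme^{it})-\im z_0\right)}dt\right).$$
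Along an orbit, the expression in parentheses is $\varepsilon(\rme^{2\pi ir_j}-1)^{-1}\int_t^{t+2\pi/\varepsilon}z_j$. Since $z_j(t+2\pi/\varepsilon)=\rme^{2\pi ir_j}z_j(t)$, we get $\dot\chi_j=\lambda\re z_j$. Set
$$U=\varepsilon^2\Bigl(w_0s_1+\sum_{j=1}^dw_j(s_j-\chi_j)\Bigr),$$
where terms with $w_j=0$ are omitted, and set $U=0$ where $\varepsilon=0$.

The weights are constant along orbits. In the cube, $\dot s_1\geq\beta^2$ where $w_0>0$, and $\dot s_j-\dot\chi_j\geq\beta^2$ where $w_j>0$. By (\ref{weights}), $\dot U\geq h$. This also holds where $\varepsilon=0$.

Finally, $\nabla r_j=O(\varepsilon^{-2})$, and $|\rme^{2\pi ir_j}-1|\geq2\varepsilon^D$ on the support of $w_j$. On that support $w_j,\chi_j=O(1)$ and $\nabla w_j,\nabla\chi_j=O(\varepsilon^{-2})$ almost everywhere. Also $w_0,\nabla w_0=O(1)$. These bounds are uniform in $\sigma$. Thus $U$ is uniformly Lipschitz on each half $\pm\alpha_0>0$ of the cube. It tends to zero as $\alpha_0\to0$, so it is uniformly Lipschitz on the cube.
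\end{proof}

\section{A particular class of bilinear systems on spheres}

In this section we transfer the alternative of Proposition \ref{diophantine} to rigid motions. The parameter $\sigma$ is mostly omitted from the notation. Complex spaces carry the real inner product $\re\sum\bar a_\iota b_\iota$.

\subsection{A flow on a torus}

For $\theta\in(\R/2\pi\Z)^{k+2}$ put
$$\xi(\theta)=\tfrac12(\sin\theta_1,\ldots,\sin\theta_k),\qquad\tau(\theta)=\sin^2\theta_{k+1}\prod_{j\leq k}\cos^2\theta_j.$$
Define a vector field $F$ and a function $f$ by
$$F^j=\frac{2\tau E^j(\xi)}{\cos\theta_j}\;\;(j\leq k),\qquad F^{k+1}=F^{k+2}=0,\qquad f=\tau\,h(\xi)\sin^2\theta_{k+2}.$$
These are trigonometric polynomials vanishing at $\theta=0$, and
\begin{equation}\label{timechange}
d\xi(F)=\tau E(\xi),\qquad0\leq f\leq\tau h(\xi).
\end{equation}
Choose $l\geq1$ so that $\NC=\{-l,\ldots,l\}^{k+2}$ contains their frequencies for all $\sigma$. Let
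$$W=\{x\in\C^\NC;\;x_{-\nu}=\bar x_\nu\},\qquad x(\theta)=\bigl(\rme^{i\langle\nu,\theta\rangle}\bigr)_{\nu\in\NC}\in W.$$
The functions $\xi$, $f$ and $F_\nu=\langle\nu,F\rangle$ are real linear functions of $x(\theta)$, and we keep the same names for these linear maps on $W$. The embedding $x(\cdot)$ sends $F$ to the quadratic vector field $\hat F(x)=(iF_\nu(x)x_\nu)_\nu$ of $W$.

A \emph{relation} is one of the following equations, each written as $\ell(x)=\mu(x)x_\nu$ with $\ell:W\to\C$ and $\mu:W\to\R$ real linear. For every $\nu\in\NC$ we take the trivial relation $0=0\cdot x_\nu$. Whenever $|\nu_j|<l$ we also take
$$x_{\nu+e_j}+x_{\nu-e_j}=(2\re x_{e_j})\,x_\nu,\qquad-i(x_{\nu+e_j}-x_{\nu-e_j})=(2\im x_{e_j})\,x_\nu.$$
A \emph{cell} $\iota$ consists of a relation $(\ell,\mu,\nu)$, a sign $s=\pm1$, and one of the four unit complex numbers $c=i^j(3+4i)/5$. We define $Q:W\to\R^{\rm cells}$ by
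$$Q_\iota(x)=|x_\nu|^2-1+s\re\bigl(\bar c\,(\ell(x)-\mu(x)x_\nu)\bigr).$$

\begin{lemma}\label{torus}
We have $Q(x(\theta))=0$. Moreover, $\min_\theta|x-x(\theta)|=O(|Q(x)|)$ on bounded subsets of $W$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second we may assume that $\epsilon=|Q(x)|$ is small. Varying $s$ and $c$ shows that $|x_\nu|=1+O(\epsilon)$ and that all relations hold up to $O(\epsilon)$. Hence $x_{\nu\pm e_j}=x_{\pm e_j}x_\nu+O(\epsilon)$ whenever $|\nu_j|<l$. The case $\nu=0$ gives $x_0=1+O(\epsilon)$. Induction on $\sum|\nu_j|$ then gives $x=x(\theta)+O(\epsilon)$ for $\theta_j=\arg x_{e_j}$.
\end{proof}

\subsection{Definition of the system}

Let $V=\C^{\rm cells}\times\C^3$, where the last three coordinates are indexed by $\iota=1,2,3$. Put $f_1=f_2=f$ and $f_3=0$. The following table defines vectors $a^*,a^\circ\in V$ and linear maps $\mathbf{b},\phi,\psi:W\to V$.
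$$\begin{array}{c|ccccc}
&a^*&a^\circ&\mathbf{b}(x)&\phi(x)&\psi(x)\\\hline
\iota\mbox{ a cell}&c&c&x_\nu&s\,\ell(x)&-c\,(iF_\nu(x)+s\mu(x))\\
\iota=1,2,3&1&0&0&0&-if_\iota(x)
\end{array}$$
The map $\mathbf{b}$ is injective. Let $\BC$ be its image, $\pi_\BC$ the orthogonal projection onto it, and $\BC'=\BC\oplus\R a^*$. Summing over $s$ or over $c$, we find
$$a^*,a^\circ\perp\BC\qquad\mbox{and}\qquad\phi(x),\psi(x)\perp\BC'.$$
Put $\Phi=\phi\,\mathbf{b}^{-1}\pi_\BC$ and $\Psi=\psi\,\mathbf{b}^{-1}\pi_\BC$, and define operators on $V$ by
$$A=\Phi-\Phi^T,\qquad G=\pi_\BC+\Psi-\Psi^T+\frac{\langle a^\circ,\cdot\,\rangle}{|a^*|^2}\,a^*,\qquad M=\tfrac12(G+G^T).$$
The orthogonality relations give
\begin{equation}\label{AG}
Aa^*=0,\qquad A\mathbf{b}(x)=\phi(x),\qquad G^Ta^*=a^\circ,\qquad G\mathbf{b}(x)=\mathbf{b}(x)+\psi(x).
\end{equation}
The symmetric operator $M$ is the identity on $\BC$ and has norm at most $|a^\circ|/|a^*|<1$ on $\BC^\perp$. With $4\kappa=1-|a^\circ|/|a^*|$, we obtain
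\begin{equation}\label{coercive}
\langle(I+M)a,a\rangle\geq4\kappa|a|^2,\qquad\langle(I-M)b,b\rangle\geq4\kappa\dist(b,\BC)^2.
\end{equation}

Let $n_0=2\dim_\R V+6$ and $n\geq n_0$. We write the points of $\R^n=V\times V\times\C^3\times\R^{n-n_0}$ as $p=(a,b,\zeta,p')$. Consider the skew-symmetric operator
$$K_1p=(Aa+Gb,\;Ab-G^Ta,\;J\zeta,\;0),\qquad J\zeta=\bigl(\re\zeta_3,\,\re\zeta_3,\,-\re(\zeta_1+\zeta_2)\bigr).$$
Both $J$ and $J'=\operatorname{diag}(i,i,0)$ are skew-symmetric and preserve the three-dimensional space
$$\Pi=\{\zeta\in\C^3;\;\zeta_1=\zeta_2,\;\zeta_3\in\R\}.$$

The controls come from the following torus $\T\subset SO(n)$. For each cell, $\T$ multiplies $b_\iota+a_\iota$ and $b_\iota-a_\iota$ by two independent phases. For each $\iota=1,2,3$, it multiplies $(a_\iota,b_\iota,\zeta_\iota)$ by one further phase. It fixes $p'$. The generators $B_1,\ldots,B_m$ of these circles are rational matrices and form a basis of its Lie algebra $\ft$. The functions $\re(\bar a_\iota b_\iota)$ are $\T$-invariant, and so are $\bar a_\iota\zeta_\iota$ for $\iota=1,2,3$.

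Put $p(\theta)=(a^*,\mathbf{b}(x(\theta)),0,0)$ and $p_0=p(0)$. All these points have the same norm $\rho$, where
\begin{equation}\label{rho}
\rho^2=|a^*|^2+|a^\circ|^2=\langle(I+M)a^*,a^*\rangle.
\end{equation}

\begin{lemma}\label{tracking}
For $\theta$ near $0$ there is $B(\theta)\in\ft$, smooth in $\theta$, which acts on $\zeta$ as $f(\theta)J'$ and satisfies
$$(K_1+B(\theta))\,p(\theta)=dp(F(\theta)).$$
The matrix $B(0)$ is rational and independent of $\sigma$.
\end{lemma}

\begin{proof}
We use (\ref{AG}). For $\iota=1,2,3$, the angular velocity $f_\iota(\theta)$ keeps $(a_\iota,b_\iota)=(1,0)$ at rest. In a cell put $z_\pm=b_\iota\pm a_\iota=x_\nu\pm c$. The operator $K_1$ gives $z_\pm$ the velocity $(s\mu\pm1)z_\mp\mp iF_\nu c$, while the required velocity is $iF_\nu x_\nu$. The difference is $iu_\pm z_\pm$, where
$$u_\pm=F_\nu+i(s\mu\pm1)\frac{z_\mp}{z_\pm}.$$
Near $\theta=0$ we have $z_\pm\neq0$, because $c\neq\pm1$. Since $|x_\nu|=|c|$, the quotient $z_\mp/z_\pm$ is purely imaginary, so $u_\pm$ is real. At $\theta=0$ it is rational and independent of $\sigma$, since $F(0)=0$.
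\end{proof}

Let $\SC=\BC'\times\BC'\times\Pi'\times\{0\}$, where $\Pi'$ is either $\Pi$ or $\Pi\oplus\R(1,-1,0)$, chosen so that $Z=\SC^\perp$ has even dimension. We identify $\so(Z)$ with the skew-symmetric operators vanishing on $\SC$. For $L\in\so(Z)$ with $\|L\|\leq2\kappa$ and for $\gamma>0$, both to be fixed below, define
$$K=K_1+B(0)+L,\qquad\eta=\bigl((I+M)a^*,\,0,\,(0,0,\gamma),\,0\bigr),$$
$$X=X(\sigma)=(-K,\eta),\qquad Y_j=(-B_j,0),\qquad Y=\sum_{j=1}^m\sqrt{\varpi_j}\,Y_j,$$
where $\varpi_j$ is the $j$th prime. The one-parameter group of $Y$ is dense in $\T\times\{0\}$. The associated bilinear system is
\begin{equation}\label{bilinear}
\dot p=(K+B)p,\qquad B=\sum_ju_jB_j\in\ft.
\end{equation}

\begin{lemma}\label{axial}
The axial velocity of $X$ is $p_0$.
\end{lemma}

\begin{proof}
Lemma \ref{tracking} and $p_0\in\SC$ give $Kp_0=0$. Write $p^\dagger=(b,a,0,0)$ and $K'=K_1+B(0)$. The map $p\mapsto p^\dagger$ preserves $\SC$ and commutes with $\ft$, and
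$$K'p^\dagger-(K'p)^\dagger=(2Ma,-2Mb,0,0).$$
Therefore $Kp_0^\dagger=2(Ma^*,-\mathbf{b}(x(0)),0,0)$. Also, $K$ acts on $\Pi$ as $J$, and $J(1,1,0)=(0,0,-2)$. Hence $\eta-p_0$ lies in the image of $K$, which is $(\ker K)^\perp$.
\end{proof}

\subsection{The rank condition}

\begin{proposition}\label{rank}
There is a rational $L\in\so(Z)$ with $\|L\|\leq2\kappa$ such that $X(1/N)$ and $Y$ generate $\se(n)$ for all $N\geq1$ and all $\gamma>0$.
\end{proposition}

\begin{proof}
(a) \emph{The space $\SC$ contains no nonzero $\T$-invariant subspace.} The isotypic components of $\T$ are the planes $b_\iota=\pm a_\iota$ of the cells, the three spaces with coordinates $(a_\iota,b_\iota,\zeta_\iota)$, and $\R^{n-n_0}$. A vector of $\BC'$ is unchanged by $s\mapsto-s$ and has its last three coordinates equal, so it cannot have exactly one nonzero coordinate. Also, $\Pi'$ contains no complex coordinate axis. Thus $\SC$ meets each nontrivial component in dimension at most one, and it meets the trivial component in zero. The claim follows.

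(b) \emph{Some rational $L_0\in\so(Z)$ generates $\so(n)$ together with $\ft$.} A generic $B\in\ft$ is invertible on $\R^{n_0}$. There are at least $8|\NC|$ cells, so $\dim\SC\leq2|\NC|+6<n_0/2$. Hence $Z\cap\R^{n_0}$ is not isotropic for $B$, and the component of $B$ in $\so(Z)$ is nonzero. As $\so(Z)$ is simple, for a generic maximal torus of $SO(Z)$ this component has nonzero projection on every root space. Let $L_0$ generate a dense subgroup of such a torus.

Let $\fk$ be the Lie algebra of the closure of the group generated by $\T$ and $\rme^{\R L_0}$. The roots of $\so(Z)$ have multiplicity one as weights on $\so(n)\otimes\C$, and $B\in\fk$. So $\fk\otimes\C$ contains all these root spaces, and $\so(Z)\subset\fk$. Take $Z'\supset Z$ maximal with $\so(Z')\subset\fk$. For $R\in\T$ the spaces $Z'$ and $RZ'$ meet nontrivially, so $\so(Z')$ and $\so(RZ')$ generate $\so(Z'+RZ')$. Thus $Z'$ is $\T$-invariant, and (a) gives $Z'=\R^n$.

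The Lie algebra of a dense connected subgroup is an ideal, and $\so(n)$ is simple. Therefore $\ft$ and $L_0$ generate $\so(n)$. This is an open condition, so $L_0$ may be taken rational.

(c) For fixed $\sigma$, the algebra $\ft$ and $K_1+tL_0$ generate $\so(n)$ for all large $t$. Since failure is an algebraic condition, they do so for all but finitely many $t$. Choose $t_0$ which works for $\sigma=0$, with $\|t_0L_0\|<2\kappa$. All pairs $(\sigma,t)$ near $(0,t_0)$ work, and each of the finitely many remaining values $\sigma=1/N$ excludes finitely many $t$. So one rational $t$ near $t_0$ works for every $N$. Put $L=tL_0$.

(d) Let $\mathfrak{g}$ be the algebra generated by $X$ and $Y$. Its projection to $\so(n)$ is normalized by $K$ and, by density, by $\T$. It is therefore a nonzero ideal, and so it is $\so(n)$. Hence $\mathfrak{g}$ either contains all translations or is a Levi subalgebra of $\se(n)$. In the second case it fixes a point of $\R^n$, which is impossible because $p_0\neq0$.
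\end{proof}

We fix this $L$ from now on.

\subsection{Fast trajectories}

\begin{proposition}\label{fast}
Let $\sigma=1/N$ with $N\in\RC$. For every $\gamma>0$ and every control range $\Omega\subset\R^m$,
$$\sup\{|v|-\rho t;\;t\geq0,\;(R,v)\in\AC_t\}=+\infty.$$
\end{proposition}

\begin{proof}
Take a small periodic orbit from Proposition \ref{diophantine} and small constants $\theta_{k+1},\theta_{k+2}\neq0$. By (\ref{timechange}), the orbit lifts to a periodic orbit $\theta(t)$ of $F$ near $0$, on which $f>0$. Its period $T_0$ is proportional to $1/\sin^2\theta_{k+1}$ and does not depend on $\theta_{k+2}$. Choose $\theta_{k+1}$ with $\sqrt2\,T_0\notin2\pi\Z$.

On $\Pi$ consider the equation $\dot\zeta=(J+f(\theta(t))J')\zeta$. For $\theta_{k+2}=0$ its monodromy is the rotation by $\sqrt2\,T_0$ about the equilibrium $(i,i,0)$. For small $\theta_{k+2}\neq0$ it is a rotation with a nearby axis. So there is a $T_0$-periodic solution with $\im\zeta_1>0$ at all times. Since
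$$\zeta_3=\frac{d}{dt}\re\zeta_1+f\im\zeta_1,$$
the function $\zeta_3$ has positive mean.

Apply the continuous control $B(\theta(t))-B(0)$, which takes values in $\Omega$ if the orbit is close enough to $0$. By Lemma \ref{tracking}, and since $L$ vanishes on $\SC$, both $p(\theta(t))$ and $(0,0,\zeta(t),0)$ solve (\ref{bilinear}).

Let $(R(t),v(t))$ be the corresponding solution of (\ref{invariant}). Any solution of (\ref{bilinear}) satisfies $p(t)=R(t)^Tp|_{t=0}$, and so $\langle v(t),p|_{t=0}\rangle=\int_0^t\langle\eta,p\rangle$. Our two solutions are orthogonal, and $\langle\eta,p(\theta)\rangle=\rho^2$ by (\ref{rho}). Hence
$$|v(t)|^2\geq\rho^2t^2+\frac{\gamma^2}{|\zeta(0)|^2}\left(\int_0^t\zeta_3\right)^2,$$
and $|v(t)|-\rho t\to+\infty$. Approximating the control by piecewise constant ones on compact intervals ends the proof.
\end{proof}

\subsection{A dissipation inequality}

The next estimate is the main result of this section. It involves no bound on the controls.

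\begin{proposition}\label{dissipation}
There are a rational $\gamma>0$ and a constant $C_0>0$ with the following property. For each $\sigma=1/N$ with $N\notin\RC$, there is a $\T$-invariant Lipschitz function $\Theta$ on the sphere $|p|=\rho$ such that, along every solution of (\ref{bilinear}) on this sphere and for almost all $t$,
$$-C_0|p-p_0|^2\;\leq\;\DC:=\langle p,\eta\rangle-\rho^2+\frac{d}{dt}\Theta(p)\;\leq\;0.$$
\end{proposition}

\begin{proof}
Consider the affine subspace $\PC=\{a^*\}\times\BC\times\{0\}\times\{0\}\subset\SC$, and put $y=\dist(p,\PC)$. We use two facts repeatedly. The derivative of a $\T$-invariant polynomial along (\ref{bilinear}) is its derivative along $(K_1+L)p$, whatever the control. A polynomial vanishing on $\PC$ is $O(y)$ on the sphere. All constants are independent of $\sigma$, of $\gamma$ and of the control.

\medskip
(a) \emph{Leaving $\PC$ costs speed.} We have
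$$\frac{d}{dt}\langle a,b\rangle=\langle Mb,b\rangle-\langle Ma,a\rangle+\langle Lp,p^\dagger\rangle.$$
Using $|p|=\rho$ and (\ref{rho}), we get the identity
\begin{equation}\label{energy}
\langle p,\eta\rangle-\rho^2+\frac12\frac{d}{dt}\langle a,b\rangle=\gamma\re\zeta_3-e(p),
\end{equation}
where
$$2e(p)=\langle(I+M)(a-a^*),a-a^*\rangle+\langle(I-M)b,b\rangle+|\zeta|^2+|p'|^2-\langle Lp,p^\dagger\rangle.$$
Both $p$ and $p^\dagger$ lie within distance $y$ of $\SC$, so $|\langle Lp,p^\dagger\rangle|\leq2\kappa y^2$. By (\ref{coercive}),
$$\kappa y^2\leq e(p)\leq Cy^2.$$

(b) \emph{Leaving the embedded torus costs speed.} Define maps into $\R^{\rm cells}$ by $\Gamma_\iota(p)=\re(\bar a_\iota b_\iota)$ and $\Gamma^0_\iota(x)=\re(\bar cx_\nu)$. The linear map $\Gamma^0$ is injective on $W$, so we can write uniquely
$$\Gamma(p)=\Gamma^0(\tilde x)+w,\qquad\tilde x\in W,\quad w\perp\Gamma^0(W).$$
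Here $\tilde x$ and $w$ are $\T$-invariant polynomial maps. At the point $(a^*,\mathbf{b}(x),0,0)$ of $\PC$ we have $\tilde x=x$ and $w=0$. At that point $K_1+L$ gives $\dot a=\mathbf{b}(x)+\psi(x)$ and $\dot b=\phi(x)-a^\circ$, whence
$$\dot\Gamma=\Gamma^0(\hat F(x))+Q(x).$$
Summing over $s$ and $c$ shows that $Q(x)\perp\Gamma^0(W)$. Putting $q=Q(\tilde x)$, we conclude that on the whole sphere
\begin{equation}\label{reduced}
\dot{\tilde x}=\hat F(\tilde x)+O(y),\qquad\dot w=q+O(y),\qquad w=O(y).
\end{equation}

Let $\delta=y+|q|$. By Lemma \ref{torus}, at each time there is $\theta$ with $\tilde x=x(\theta)+O(\delta)$. The derivative of $Q$ along $\hat F$ vanishes at $x(\theta)$, so $\dot q=O(\delta)$. Hence
$$\frac{d}{dt}\langle w,q\rangle=|q|^2+O(y\delta)\geq\tfrac12|q|^2-Cy^2.$$
Therefore there are $\kappa_1,\kappa_2>0$ with
\begin{equation}\label{hypo}
\kappa_2\delta^2\leq e(p)+\kappa_1\frac{d}{dt}\langle w,q\rangle\leq C\delta^2.
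\end{equation}

(c) \emph{The term $\re\zeta_3$.} Let $\tilde\zeta=(\bar a_\iota\zeta_\iota)_{\iota=1,2,3}$, and let $\omega$ be its orthogonal projection onto $\Pi$. Both are $\T$-invariant. We have $a_\iota=1+O(y)$ and $\zeta=O(y)$, so $\tilde\zeta=\zeta+O(y^2)$. Along $K_1+L$,
$$\dot a_\iota=-if_\iota(\tilde x)+O(y),\qquad\dot\zeta=J\zeta+(Lp)_\zeta,$$
where $(Lp)_\zeta$ is $O(y)$ and orthogonal to $\Pi$. As $J$ and $J'$ commute with the projection onto $\Pi$, it follows that
$$\dot\omega=(J+f(\tilde x)J')\,\omega+O(y^2).$$
The operator in this equation is skew-symmetric. Thus, almost everywhere,
\begin{equation}\label{amplitude}
|\omega|=O(y),\qquad\frac{d}{dt}|\omega|=O(y^2).
\end{equation}
Since $\omega_3=\re\zeta_3+O(y^2)$, the real part of the first component of the same equation gives
\begin{equation}\label{gain}
\re\zeta_3=\frac{d}{dt}\re\omega_1+f(\tilde x)\im\omega_1+O(y^2).
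\end{equation}

(d) \emph{The Lyapunov function.} Extend the function $U$ of Proposition \ref{diophantine} to a $\Lambda$-Lipschitz function on $\R^k$, and put $\tilde\xi=\xi(\tilde x)$. By (\ref{timechange}) and (\ref{reduced}),
$$\tilde\xi=\xi(\theta)+O(\delta),\qquad\dot{\tilde\xi}=\tau(\theta)E(\tilde\xi)+O(\delta).$$
Consider a time at which $U(\tilde\xi)$ is differentiable. If $\tilde\xi\in(-1,1)^k$, compare the curve $\tilde\xi$ with the orbit of $E$ through the same point, run at the constant rate $\tau(\theta)\geq0$. This gives $\frac{d}{dt}U(\tilde\xi)\geq\tau(\theta)h(\tilde\xi)-C\delta$. By (\ref{timechange}) we obtain
\begin{equation}\label{lyap}
\frac{d}{dt}U(\tilde\xi)\geq|f(\tilde x)|-C\delta.
\end{equation}
If $\tilde\xi\notin(-1,1)^k$, then $\delta$ is bounded below, because $\xi(\theta)\in[-\frac12,\frac12]^k$. Since $\dot{\tilde\xi}$ is bounded, (\ref{lyap}) remains true after enlarging $C$.

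\medskip
(e) \emph{Conclusion.} Define
$$\Theta=\tfrac12\langle a,b\rangle-\kappa_1\langle w,q\rangle-\gamma\bigl(\re\omega_1+|\omega|\,U(\tilde\xi)\bigr).$$
By (\ref{energy}), (\ref{amplitude}) and (\ref{gain}),
$$\DC=-\Bigl(e(p)+\kappa_1\frac{d}{dt}\langle w,q\rangle\Bigr)+\gamma\Bigl(f(\tilde x)\im\omega_1-|\omega|\frac{d}{dt}U(\tilde\xi)+O(y^2)\Bigr).$$
Now (\ref{hypo}), (\ref{amplitude}) and (\ref{lyap}) give $\DC\leq(-\kappa_2+C\gamma)\delta^2$. This is nonpositive for a small rational $\gamma$ independent of $N$.

For the lower bound, note that $y$, $q$, $f(\tilde x)$ and $\dot{\tilde\xi}$ are Lipschitz functions of $p$ vanishing at $p_0$. Hence each term in the last expression for $\DC$ is $O(|p-p_0|^2)$.
\end{proof}

\section{Controllability and control sets of LCSs on $SE(n)$}

We can now state the main theorem. For a vector $p_0$, the element $X_0=(0,p_0)$ defines the drift $\XC(R,v)=(0,(R-I)p_0)$, whose derivation has square zero.

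\begin{theorem}\label{main}
Let $\RC$ be a recursively enumerable set of positive integers. There are integers $m$ and $n_0$ such that, for each $n\geq n_0$, one can find
\begin{itemize}
\item a polynomial curve $X(\sigma)$ in $\se(n)$ and an element $X_0=(0,p_0)$, with rational coefficients,
\item commuting rational elements $Y_1,\ldots,Y_m\in\so(n)\times\{0\}$, and a linear combination $Y$ of them with real algebraic coefficients,
\item a rational number $\epsilon>0$,
\end{itemize}
with the following property. For every $N\geq1$ and every control range $\Omega\subset\R^m$, the three LCSs
\begin{align*}
\Sigma_N^{\rm I}&=\Sigma\bigl(X(1/N);\,Y_1,\ldots,Y_m;\,\Omega\bigr),\\
\Sigma_N^{\rm II}&=\Sigma\bigl(X(1/N);\,Y;\,\R\bigr),\\
\Sigma_N^{\rm III}&=\Sigma\bigl(X_0;\,X(1/N)-X_0,Y_1,\ldots,Y_m;\,[-\epsilon,1]\times\Omega\bigr)
\end{align*}
satisfy the LARC, and:
\begin{enumerate}
\item If $N\in\RC$, they are controllable.
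\item If $N\notin\RC$, each of them has no open positive orbit and has infinitely many control sets, all with empty interior.
\end{enumerate}
\end{theorem}

We take the data of Section 4, with $L$ and $\gamma$ from Propositions \ref{rank} and \ref{dissipation}, and a rational $\epsilon\in(0,1/(2C_0)]$. The Fourier coefficients of $F$ and $f$ lie in $\mathbb{Q}(i)[\sigma]$, and all subspaces used are rational. So $X(\sigma)$ has rational polynomial entries. The LARC follows from Propositions \ref{rank} and \ref{speed}. Both $X(1/N)$ and $X_0$ have axial velocity $p_0$. The two assertions are proved in the next two subsections.

\subsection{The case $N\in\RC$}

Propositions \ref{fast} and \ref{speed} show that $\Sigma_N^{\rm I}$ is controllable. Setting the first input of $\Sigma_N^{\rm III}$ equal to $1$, we see that its sets $\AC_t$ contain those of $\Sigma_N^{\rm I}$. So the same argument applies to it.

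For $\Sigma_N^{\rm II}$, let $Y'$ be any linear combination of $Y_1,\ldots,Y_m$. We have
$$\rme^{t(X+Y')}=\lim_{j\to\infty}\bigl(\rme^{tX/j}\rme^{tY'/j}\bigr)^j,\qquad\rme^{sY}=\lim_{t'\to0^+}\rme^{t'(X+(s/t')Y)},$$
and $\rme^{tY'/j}$ lies in the closure of $\rme^{\R Y}$. Therefore each point of $\AC_t$ for $\Sigma_N^{\rm I}$ is a limit of points of $\AC_{t_j}$ for $\Sigma_N^{\rm II}$, with $t_j\to t$. The supremum in Proposition \ref{fast} is thus infinite for $\Sigma_N^{\rm II}$ too, and Proposition \ref{speed} gives controllability.

\subsection{The case $N\notin\RC$}

Let $\Theta$ be given by Proposition \ref{dissipation}, and let $H$ be as in Lemma \ref{monotone}. Along a solution put $p=R^Tp_0$. For $\Sigma_N^{\rm I}$ and $\Sigma_N^{\rm II}$ the equations are
$$\dot R=KR-R(K+B),\qquad\dot v=Kv+(R-I)\eta,\qquad B\in\ft.$$
Since $Kp_0=0$, the vector $p$ solves (\ref{bilinear}) and $\frac{d}{dt}\langle v,p_0\rangle=\langle p,\eta\rangle-\rho^2$. Hence $\dot H=\DC\leq0$ almost everywhere.

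For $\Sigma_N^{\rm III}$, with first input $u_0$, we have
$$\dot p=(u_0K+B)p,\qquad\frac{d}{dt}\langle v,p_0\rangle=-\frac{1-u_0}{2}|p-p_0|^2+u_0\bigl(\langle p,\eta\rangle-\rho^2\bigr).$$
Consider an interval on which the control is constant. If $u_0=0$, then $\Theta(p)$ is constant, so $\dot H\leq0$. Otherwise $p(t)=\hat p(u_0t)$, where $\hat p$ solves (\ref{bilinear}) with control $B/u_0$. Computing $\DC$ along $\hat p$, we get
$$\dot H=-\frac{1-u_0}{2}|p-p_0|^2+u_0\DC.$$
This is nonpositive for $0<u_0\leq1$ by the upper bound on $\DC$, and for $-\epsilon\leq u_0<0$ by the lower bound.

In all three cases $H$ is locally Lipschitz along solutions, hence nonincreasing. Lemma \ref{monotone} completes the proof of Theorem \ref{main}.\hfill$\Box$

\subsection{Consequences}

\begin{corollary}\label{cor}
There are $m$ and $n_0$ such that the following holds for every fixed $n\geq n_0$ and every fixed control range $\Omega\subset\R^m$. Consider the LCSs on $SE(n)$ that satisfy the LARC and belong to one of these classes:
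\begin{itemize}
\item[(I)] inner drift, $m$ inputs and range $\Omega$;
\item[(II)] inner drift and one unrestricted input;
\item[(III)] the drift given by $X_0$, $m+1$ inputs and range $[-\epsilon,1]\times\Omega$.
\end{itemize}
In each class, each of the following properties is undecidable: controllability, existence of a control set with nonempty interior, and existence of an open positive orbit. The input data may be taken rational, except for the fixed algebraic control vector in (II). Moreover, the real data having any one of these properties form a set that is not semialgebraic, nor definable in any o-minimal expansion of the real field.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to a set $\RC$ that is recursively enumerable but not computable. The map $N\mapsto X(1/N)$ is computable, and each property holds exactly when $N\in\RC$. This gives undecidability.

Both $\RC$ and its complement are infinite. So the set of real $\sigma$ for which the LARC and the property hold contains infinitely many points $1/N$ and omits infinitely many. It is not a finite union of points and intervals. Since it is the preimage of the set of data under a polynomial map, the last assertion follows.
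\end{proof}

\begin{remark}
On $SE(2)$, the obstruction found in \cite{ADO} for $\det A=0$ is a polynomial monotone function. In high dimension such functions do not suffice. Take $\RC$ not computable and $\Omega=[-1,1]^m$. For each degree, Tarski's algorithm decides whether some polynomial is nonconstant on $SE(n)$ and nonincreasing along all solutions of $\Sigma_N^{\rm I}$. If one existed for every $N\notin\RC$, the complement of $\RC$ would be recursively enumerable. Hence some of these systems admit the locally Lipschitz monotone function $H$, but no nonconstant polynomial one.
\end{remark}

\begin{remark}
Proposition \ref{speed} needs only one fast trajectory, and $T$ can be kept when the range is enlarged. So for $N\in\RC$ the system $\Sigma_N^{\rm II}$ is already controllable with a compact interval as range, but this interval depends on $N$. Our proof does not settle the problem for one input with a prescribed compact range. The dimension $n_0$ is very large, and we make no claim about $SE(3)$ or other small dimensions.
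\end{remark}

\end{document}
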